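# Total Influence Replaces Batch Size in Combinatorial Semi-Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits with probabilistically triggered arms and ask which property of the reward the batch size $K$ stands for in regret bounds. Under the standard triggering probability modulated (TPM) condition with coefficient $B_1$, the answer is the *total influence* $J$: the rate at which the reward grows when the log-odds of all arms rise together. First, the existing BCUCB-T algorithm has leading regret $O(\sum_i B_1J\log T/\Delta_i^{\min})$, with no factor $\log K$ and no variance modulated smoothness assumption. Second, for $m$ independent, sequentially triggered arms, a new index achieves the long-horizon minimax rate $\Theta(\sqrt{B_1JmT})$ up to universal constants. Consequently, for multilinear rewards in $[0,1]$ with $B_1=1$, the minimax regret is $\Theta(K^{1/4}\sqrt{mT})$, whereas the known upper bound scales as $K^{1/2}$. The fourth root remains necessary, up to a logarithm, under deterministic triggering and the directional TPM condition. We also obtain sharper bounds for cascading bandits, network exploration and probabilistic maximum coverage.

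## 1 Introduction

In combinatorial semi-bandits with probabilistically triggered arms (CMAB-T), each action reveals a random subset of $m$ base arms and earns a reward that may be nonlinear in their means [1]. Wang and Chen [2] proved regret $O(B_1\sqrt{KmT\log T})$ under the TPM condition, where the batch size $K$ bounds the number of arms that an action can trigger. Liu et al. [3] introduced the triggering probability and variance modulated (TPVM) condition, whose coefficient $B_v$ replaces $B_1\sqrt K$ up to logarithms. They computed $B_v$ for five applications by separate arguments.

What do these five computations have in common, and how much of the gain follows from TPM alone? We find that all five values of $B_v^2$ have the same form, up to constants: $B_1$ times a bound on the total influence of the reward. This quantity comes from the analysis of Boolean functions and does not involve the triggering rule. Working with it directly gives better regret bounds and determines the worst-case cost of the batch size.

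**Our Contributions.**

1. We bound the regret of the unchanged BCUCB-T algorithm in terms of $B_1J$, for possibly dependent arms and any approximation oracle (Theorem 1). In all five applications, the leading term has no $\log K$ and shrinks with the optimal reward (Theorem 5).
2. We give an algorithm, QCUCB, whose leading term has no logarithm at all (Theorem 2), and a matching lower bound (Theorem 3).
3. We deduce that a bounded multilinear reward costs exactly $K^{1/4}$ in the worst case (Corollary 1). A polynomial cost persists when triggering is deterministic and the feedback determines the reward (Theorem 4).

**Table 1.** Leading terms of distribution-independent bounds for monotone rewards.

| Result | Assumptions | Regret |
|---|---|---|
| CUCB [2] | TPM | $O(B_1\sqrt{KmT\log T})$ |
| BCUCB-T [3, 4] | TPVM | $O(B_v\sqrt{mT\log K\log T})$ |
| Hu and Ghuge [5] | independent, sequential; reward in $[0,G]$ determined by the triggered outcomes | $O(G\sqrt{mT}\log^{3/2}(mT))$ |
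| **Theorem 1** | TPM, total influence $J$ | $O(\sqrt{B_1JmT\log T})$ |
| **Theorems 2, 3** | as Theorem 1; multilinear, independent, sequential | $\Theta(\sqrt{B_1JmT})$ |
| **Corollary 1** | TPM; multilinear, independent, sequential; reward in $[0,G]$ | $\Theta(K^{1/4}\sqrt{B_1GmT})$ |

**Related Work.** Merlis and Mannor [6] introduced Gini-smoothness, the non-triggering precursor of TPVM. Their lower bounds [7] also use an $\ell_1$ norm of the gradient weighted by standard deviations. Total influence weights it by variances. Liu et al. [4] sharpened the analysis of BCUCB-T, and we use their way of exchanging triggering probabilities for observations.

For disjunctive cascading bandits, Vial et al. [8] proved bounds $\tilde O(\sqrt{mT})$ and $\Omega(\sqrt{mT})$. Their separation of small and large relative gaps is the closest antecedent of our Lemma 1.

Hu and Ghuge [5] use a Hellinger chain rule for policies that probe arms one at a time and whose reward depends only on the probed arms. Our lower bounds show that TPM cannot substitute for either of these assumptions. Their separate $m^{3/4}$ bound concerns a weaker form of monotonicity, and is shown to be tight for their algorithm.

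## 2 Problem Settings

We follow [2, 3]. In round $t\le T$, where $T\ge3$, the learner chooses $S_t\in\mathcal S$. An outcome $X_t\in[0,1]^m$ is drawn independently from an unknown $D\in\mathcal D$ with mean $\mu$. A set $\tau_t\sim D_{\rm trig}(S_t,X_t)$ is triggered, and the outcomes of its arms are revealed. Conditioning on $i\in\tau_t$ leaves the law of $X_{t,i}$ unchanged, so the observations of each arm are i.i.d.

The expected reward is $r(S_t;\mu)$, where $r(S;\cdot)\ge0$ is defined on $[0,1]^m$. We write
$$r^*=\max_S r(S;\mu)=r(S^*;\mu),\qquad v_i=\mu_i(1-\mu_i).$$
Action $S$ triggers arm $i$ with probability $p_i^S$ under $D$, and can only trigger arms in a fixed set $\tilde S$ of size at most $K$.

On input $\nu$, an $(\alpha,\beta)$-oracle returns, with probability at least $\beta$, an action satisfying $r(S;\nu)\ge\alpha\max_{S'}r(S';\nu)$. The regret is
$$\mathrm{Reg}(T)=T\alpha\beta r^*-\mathbb E\sum_{t\le T}r(S_t;\mu).$$
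Let $\Delta_S=(\alpha r^*-r(S;\mu))_+$ and $\Delta_{\max}=\sup_S\Delta_S$. Let $\Delta_i^{\min}$ be the infimum of the positive gaps of actions with $p_i^S>0$. Our lower bounds take $\alpha=\beta=1$ and also let the learner see the realized reward.

**Condition 1 (Monotonicity).** Each $r(S;\cdot)$ is nondecreasing in every coordinate.

**Condition 2 (Directional TPM).** For every $S$, every $D\in\mathcal D$ with mean $\mu$, and every $\mu'\ge\mu$ in $[0,1]^m$,
$$r(S;\mu')-r(S;\mu)\le B_1\sum_i p_i^S(\mu_i'-\mu_i).$$

The *undirectional* condition of [2] requires this for all $\mu'$, with absolute values.

An instance is *multilinear* if $r(S;\cdot)$ is affine in each coordinate and depends only on $\tilde S$. Under Conditions 1 and 2, this is automatic whenever $\mathcal D$ contains all product Bernoulli distributions. All five applications of [3] are multilinear.

## 3 Regret Analysis for CMAB-T

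### 3.1 Bounded Total Influence Condition

For $u\in[0,1]$ and $h\in\mathbb R$, define the *tilt*
$$u^{[h]}=\frac{e^hu}{1-u+e^hu}.$$
It adds $h$ to the log-odds, and we apply it to vectors coordinatewise. Put $\tilde r=\min\{r,r^*\}$.

**Condition 3 (Bounded Total Influence).** There is $J>0$ such that, for all $S$, $\nu\in[0,1]^m$ and $h\ge0$,
$$\tilde r(S;\nu^{[h]})\le\tilde r(S;\nu)+Jh .$$

**Remark 1 (Checking Condition 3).** If $r$ is continuously differentiable, the derivative of $r(S;\nu^{[h]})$ at $h=0$ is
$$\mathrm{Inf}(S;\nu)=\sum_i\nu_i(1-\nu_i)\,\partial_ir(S;\nu).$$
For a monotone Boolean reward, this is its total influence up to normalization, and the identity is the Margulis–Russo formula [9]. Integrating along the tilt until the reward reaches $r^*$ shows that Condition 3 holds if $\mathrm{Inf}(S;\nu)\le J$ whenever $r(S;\nu)\le r^*$.

**Remark 2 (Comparison with TPVM).** Condition 3 concerns one direction at each point and ignores triggering. It does not subsume TPVM, which can exploit feedback beyond what TPM guarantees. For example, a fully observed majority function has total influence of order $\sqrt K$ but admits regret $\tilde O(\sqrt{mT})$ [5].

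Both upper bounds rest on the following lemma. All arms whose log-odds are overestimated by at most $h$ cost $Jh$ in total, however many there are.

**Lemma 1.** Assume Conditions 1–3. For any $S$, $\bar\mu\in[0,1]^m$ and $h\ge0$, with $\delta_i=\bar\mu_i-\mu_i$,
$$\tilde r(S;\bar\mu)-r(S;\mu)\le Jh+B_1\sum_ip_i^S\,\delta_i\,\mathbb I\Big\{\delta_i>\frac{v_ih}{1+h}\Big\}.$$

*Proof.* For $u\in[0,1]$ and $v=u(1-u)$,
$$u^{[h]}-u=\frac{v(e^h-1)}{1+u(e^h-1)}\ge v(1-e^{-h}).$$
Using $e^h\ge1+h$ and the symmetry $u\mapsto1-u$, we get
$$u^{[h]}-u\ge\frac{vh}{1+h},\qquad u-u^{[-h]}\ge\frac{vh}{1+h}.\tag{1}$$

Let $\nu_i=\max\{\bar\mu_i^{[-h]},\mu_i\}$. Then $\nu^{[h]}\ge\bar\mu$, so $\tilde r(S;\bar\mu)\le r(S;\nu)+Jh$. Now apply Condition 2 to $\nu\ge\mu$. If $\nu_i>\mu_i$, then $\nu_i-\mu_i\le\delta_i$ and $\bar\mu_i>\mu_i^{[h]}$. By (1), the indicator for such an arm equals one. ∎

### 3.2 Regret of BCUCB-T

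In round $t$, BCUCB-T [3] calls the oracle on the indices
$$\bar\mu_{t,i}=\min\Big\{1,\ \hat\mu_i+\sqrt{6\hat V_i\ln t/N_{t,i}}+9\ln t/N_{t,i}\Big\}.$$
Here $N_{t,i}$ counts the earlier observations of arm $i$, and $\hat\mu_i,\hat V_i$ are their empirical mean and variance. Unobserved arms have index 1. The algorithm needs neither $B_1$ nor $J$.

**Theorem 1.** Under Conditions 1–3, BCUCB-T satisfies
$$\mathrm{Reg}(T)=O\left(\sum_i\frac{B_1J\log T}{\Delta_i^{\min}}+\sum_iB_1\log\Big(2+\frac{B_1K}{\Delta_i^{\min}}\Big)\log T+m\Delta_{\max}\right)$$
and
$$\mathrm{Reg}(T)=O\left(\sqrt{B_1JmT\log T}+B_1m\log^2T+m\Delta_{\max}\right).$$

**Remark 3 (Discussion of the bounds).** Linear rewards have $B_1=1$ and $J=K/4$. The leading gap-dependent term therefore matches the lower bound $\Omega(mK\log T/\Delta)$ for dependent arms [10]. The second bound does not contain $K$.

*Proof ideas.* Lemma 1 stops charging arm $i$ after about $\log T/(v_ih^2)$ observations. Until then, its confidence widths sum to about $\log T/h$, whatever $v_i$ is. We take $h$ proportional to the gap divided by $J$. Appendix A gives the proof.

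## 4 Algorithm and Analysis for Independent Arms

Triggering is *sequential* if arms are revealed one at a time, and each choice of a new arm, or of stopping, depends only on the action, the outcomes already revealed in that round, and independent randomness. The reward may still depend on unrevealed arms.

**Algorithm 1: QCUCB (Quartic Combinatorial UCB).** The input is a parameter $A\ge1$ and the oracle. In each round:

1. Give every unobserved arm index 1. Give an arm with $n\ge1$ observations and empirical mean $\hat\mu$ the index
$$\min\Big\{1,\ \hat\mu+\frac{A^{3/4}\big(A+n\hat\mu(1-\hat\mu)\big)^{1/4}}{n}\Big\}.$$
2. Play the oracle's action for these indices, and update the triggered arms.

As in MOSS [11], the bonus eventually falls below the standard error. Here the change occurs when $nv_i$ reaches $A^3$, so it occurs at the same log-odds accuracy for every arm.

**Theorem 2.** Consider a multilinear instance with independent arms and sequential triggering that satisfies Conditions 1–3. For a sufficiently large universal constant $C$, set
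$$A^{3/2}=\max\Big\{\sqrt{JT/(B_1m)},\ C\ln^3T\Big\}.$$
Then QCUCB satisfies
$$\mathrm{Reg}(T)=O\big(\sqrt{B_1JmT}+B_1m\log^3T\big).$$

*Proof ideas.* Requiring every index to be optimistic would cost a logarithm. Instead, we bound the expected worst shortfall of each index by $O(v_i/A^{3/2})$. Independence and multilinearity move this expectation inside the reward, where it becomes a small downward tilt. Appendix B gives the proof.

## 5 Lower Bounds

**Theorem 3.** Let $m\ge2K$ and $G/\sqrt K\le B_1\le G\sqrt K$. There is a monotone multilinear instance with independent Bernoulli arms, sequential triggering and rewards in $[0,G]$ that satisfies undirectional TPM with coefficient $B_1$ and Condition 3 with $J=G\sqrt K/4$. For every $T$ and every algorithm, some mean vector gives
$$\mathrm{Reg}(T)=\Omega\Big(\min\big\{GT,\ K^{1/4}\sqrt{B_1GmT}\big\}\Big).$$

**Corollary 1.** Let $m\ge2K$ and $T\ge m\max\{K,\ln^6T\}$. Consider multilinear instances with independent arms and sequential triggering that satisfy Conditions 1 and 2.

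1. Over those satisfying Condition 3 with a given $J\in[B_1/4,\,B_1K/4]$, the minimax regret is $\Theta(\sqrt{B_1JmT})$.
2. Over those with rewards in $[0,G]$, where $G/\sqrt K\le B_1\le G\sqrt K$, it is $\Theta(K^{1/4}\sqrt{B_1GmT})$.

*Proof.* The upper bounds follow from Theorem 2, together with Lemma 2(b) below for part 2. The lower bounds follow from Theorem 3, taking $G=4J/\sqrt K$ for part 1. The assumption on $T$ absorbs the additive term in Theorem 2 and makes the second term of the minimum in Theorem 3 the smaller one. ∎

Without independence or sequential triggering, Theorem 1 gives the same leading terms up to $\sqrt{\log T}$.

The instance in Theorem 3 hides outcomes at random, but the polynomial cost does not depend on this feature.

**Theorem 4.** Let $m\ge2K$. There are monotone instances with independent Bernoulli arms, rewards in $\{0,1\}$ and deterministic triggering, in which the triggered outcomes determine the reward, with the following worst-case regret for every algorithm and all sufficiently large $T$.

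1. For $K\ge18$, under Condition 2 with $B_1=1$: $\Omega\big(K^{1/4}\sqrt{mT/\log K}\big)$.
2. For $K\ge3$ a power of 3, under undirectional TPM with $B_1=1$: $\Omega\big(K^{0.053}\sqrt{mT}\big)$.

*Proof ideas.* An action chooses one arm in each of $K$ slots. The cost of poor choices grows with the total influence, while the information gained per round is limited by the expected number of triggered arms. A sharp threshold makes both quantities of order $\sqrt K$. Appendix C gives the proofs of Theorems 3 and 4.

## 6 Applications

For a multilinear instance, let $f_S$ be the restriction of $r(S;\cdot)$ to $\{0,1\}^m$. Write $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$. The following estimates are standard in the analysis of Boolean functions [9].

**Lemma 2.** A monotone multilinear instance satisfies Condition 3 with

- (a) $J=B_1K/4$, if $\partial_if_S\le B_1$;
- (b) $J=G\sqrt K/4$, if $0\le f_S\le G$;
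- (c) $J=Lr^*$, if $\sum_ix_i\partial_if_S(x)\le Lf_S(x)$ for all $x$.

The hypothesis of (c) holds with $L=1$ for nonnegative submodular $f_S$. It also holds for nonnegative combinations of monotone DNF formulas whose terms have at most $L$ variables.

*Proof.* Use Remark 1, and let $x$ have independent Bernoulli coordinates with mean $\nu$. Part (a) follows from $\nu_i(1-\nu_i)\le1/4$. For (b), Cauchy–Schwarz gives
$$\mathrm{Inf}(S;\nu)=\mathrm{Cov}\Big(f_S(x),\sum_{i\in\tilde S}x_i\Big)\le\frac G2\cdot\frac{\sqrt K}2 .$$
For (c), $\mathrm{Inf}(S;\nu)\le\mathbb E\sum_ix_i\partial_if_S(x)\le L\,r(S;\nu)$.

For a submodular function, adding the ones of $x$ in order gives $\sum_ix_i\partial_if(x)\le f(x)-f(0)$. For a DNF formula, $x_i\partial_if(x)=1$ requires that $f(x)=1$ and that $i$ lie in every satisfied term. At most $L$ variables can do so. ∎

**Theorem 5.** The five applications of [3] satisfy Conditions 1–3 with the coefficients in Table 2.

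**Table 2.** Here $V$ is the set of target nodes, and $L$ is the length of a longest directed simple path.

| Application | $B_1$ | $J$ | $B_1J$ is at most | $B_v^2$ in [3] |
|---|---|---|---|---|
| Disjunctive cascade | $1$ | $r^*$ | $1$ | $1$ |
| Conjunctive cascade | $1$ | $r^*\ln(e/r^*)$ | $1$ | $1$ |
| Multi-layered network exploration | $1$ | $2r^*$ | $2\lvert V\rvert$ | $1.25\lvert V\rvert$ |
| Influence maximization | $\lvert V\rvert$ | $Lr^*$ | $L\lvert V\rvert^2$ (any digraph) | $L\lvert V\rvert^2$ (acyclic) |
| Probabilistic maximum coverage | $1$ | $r^*$ | $\lvert V\rvert$ | $\Theta(\lvert V\rvert)$ |

*Proof.* Conditions 1 and 2 with these values of $B_1$ are proved in [2, 3].

The disjunctive and coverage rewards are sums of ORs. The exploration reward $\sum_{u}y_u\big(1-\prod_i(1-x_{iu})\big)$ is a sum of DNFs of width 2. The influence spread is a sum of reachability events, each a DNF of width at most $L$. Lemma 2(c) covers these four cases.

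For the conjunctive reward $r=\prod_{i\in S}\nu_i$, we have $\mathrm{Inf}=r\sum_{i\in S}(1-\nu_i)\le r\ln(e/r)$. This bound increases with $r\in(0,1]$, so Remark 1 applies. ∎

**Remark 4 (Improvements).** In every row, Theorem 1 replaces the coefficient $B_v^2\log K$ of the best previous analysis of BCUCB-T [4] by $B_1J$. For coverage, the SESCB algorithm of [3] also avoids $\log K$, but it needs a sub-Gaussian assumption and pays an additional $B_v^2mK/\Delta_{\min}$.

For both cascades and any feasible family of lists, Theorem 2 gives regret $O(\sqrt{mT}+m\log^3T)$. At long horizons, this closes the logarithmic gap in [8].

For influence maximization, the distribution-independent bound from [5] is better than ours once $Lr^*$ exceeds $|V|$ by more than logarithmic factors.

## 7 Conclusion and Future Direction

Under TPM, total influence determines the worst-case regret. It accounts for the known TPVM coefficients, removes their accompanying $\log K$ in the applications, and gives the exponent $1/4$ for bounded multilinear rewards.

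Two questions remain. For deterministic triggering with undirectional TPM, we only locate the exponent of $K$ between $0.053$ and $1/4$. Also, QCUCB needs $T$ and $J/B_1$, and we do not know whether its rate can be attained without them.

## References

[1] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.

[2] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

[3] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[4] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.

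[5] T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[6] N. Merlis, S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT, 2019.

[7] N. Merlis, S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. COLT, 2020.

[8] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[9] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[10] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[11] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[12] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. Mathematics of Operations Research, 2014.

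[13] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[14] M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.

# Appendix

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. The symbol $\lesssim$ hides a universal constant.

## A Regret Analysis for BCUCB-T (Proof of Theorem 1)

### A.1 Useful Inequalities

Let $O_t$ be the event that the oracle succeeds in round $t$. Since $\Pr[O_t]\ge\beta$ and $r\ge0$,
$$\mathrm{Reg}(T)\le\sum_t\mathbb E\big[\mathbb I\{O_t\}\,(\alpha r^*-r(S_t;\mu))\big].\tag{2}$$

Extend each arm's observations to an infinite i.i.d. sequence. Let $\kappa_{i,n}\ge0$ depend only on the first $n$ observations of arm $i$. Conditioning on the history and the action, as in [4], gives
$$\mathbb E\sum_{t\le T}\sum_ip_i^{S_t}\kappa_{i,N_{t,i}}=\mathbb E\sum_{t\le T}\sum_{i\in\tau_t}\kappa_{i,N_{t,i}}\le\sum_i\sum_{n=0}^{T-1}\mathbb E\kappa_{i,n}.\tag{3}$$

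We use the confidence bound of [3, Appendix C.1]. With probability at least $1-4mt^{-2}$, every previously observed arm satisfies
$$0\le\bar\mu_{t,i}-\mu_i\le4\sqrt3\sqrt{v_i\ln t/N_{t,i}}+28\ln t/N_{t,i}.$$
Call this event $E_t$. Its failures contribute at most $7m\Delta_{\max}$ to (2).

Put $\ell=\ln T$. On $E_t$ we have $0\le\bar\mu_{t,i}-\mu_i\le w_i(N_{t,i})$, where $w_i(0)=1$ and
$$w_i(n)=\max\Big\{14\sqrt{v_i\ell/n},\ \min\{1,56\ell/n\}\Big\}.$$
For $g,\eta>0$,
$$\sum_{n=0}^{T-1}w_i(n)\,\mathbb I\{w_i(n)>\max(v_ig,\eta)\}\le1+\frac{392\ell}g+56\ell\Big(1+\ln^+\frac1\eta\Big).\tag{4}$$
Indeed, the first term of the maximum exceeds $v_ig$ only if $v_i>0$ and $n<196\ell/(v_ig^2)$. Summing it with $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ gives $392\ell/g$. The second term exceeds $\eta$ only if $n<56\ell/\eta$, and comparison with an integral bounds its sum. For $\eta=0$, (4) holds with $\ell$ in place of $\ln^+(1/\eta)$.

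### A.2 The Two Regret Bounds

On $O_t\cap E_t$, monotonicity gives $\tilde r(S_t;\bar\mu_t)\ge\alpha r^*$. Suppose that $\Delta=\Delta_{S_t}>0$. Lemma 1 with $h=\Delta/(2J)$ yields
$$\frac\Delta2\le B_1\sum_ip_i^{S_t}\delta_i\,\mathbb I\Big\{\delta_i>\frac{v_i\Delta}{\Delta+2J}\Big\}.$$
Arms with $\delta_i\le\Delta/(4B_1K)$ contribute at most $\Delta/4$ in total, so we can discard them, as in [2].

Every arm with $p_i^{S_t}>0$ has $\Delta_i^{\min}\le\Delta$. Set
$$g_i=\frac{\Delta_i^{\min}}{\Delta_i^{\min}+2J},\qquad \eta_i=\frac{\Delta_i^{\min}}{4B_1K}.$$
It follows that
$$\Delta\le4B_1\sum_ip_i^{S_t}\,w_i(N_{t,i})\,\mathbb I\{w_i(N_{t,i})>\max(v_ig_i,\eta_i)\}.$$
Since $1/g_i=1+2J/\Delta_i^{\min}$, inequalities (2)–(4) prove the first bound.

For the second bound, apply Lemma 1 with the same $h$ in every round, and use (4) with $\eta=0$:
$$\mathrm{Reg}(T)\le JhT+B_1m\big[1+392\ell(1+1/h)+56\ell(1+\ell)\big]+7m\Delta_{\max}.$$
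Choose $h=\sqrt{B_1m\ell/(JT)}$. ∎

## B Regret Analysis for QCUCB (Proof of Theorem 2)

Write $M=A^{3/2}$.

### B.1 A Single Arm

**Lemma 3.** Let $Y_1,Y_2,\ldots$ be i.i.d. in $[0,1]$ with mean $u$, and put $v=u(1-u)$. Let $\bar u_n$ be the index after $n$ observations, and let $\delta_n=\bar u_n-u$. If $A\ge\ln^2T$, then for a universal constant $C_0$,
$$\text{(a)}\quad\mathbb E\max_{n\le T}(-\delta_n)_+\le\frac{C_0v}M,\qquad\qquad\text{(b)}\quad\sum_{n=0}^T\mathbb E\Big[\delta_n\,\mathbb I\Big\{\delta_n>\frac v{2M}\Big\}\Big]\le C_0M.$$

*Proof.* Let $W_n=\sum_{k\le n}(u-Y_k)$. Then
$$\mathbb EW_n^2\le nv,\qquad\mathbb EW_n^4\le nv+3(nv)^2.$$
With $\hat u_n$ the empirical mean, define
$$\hat v_n=\hat u_n(1-\hat u_n),\qquad b_n=A^{3/4}(A+n\hat v_n)^{1/4},\qquad\theta_n=A^{3/4}(A+nv)^{1/4}.$$
We have $|n\hat v_n-nv|\le|W_n|$, and $z\mapsto A^{3/4}z^{1/4}$ is 1-Lipschitz on $[A,\infty)$. Hence
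$$|b_n-\theta_n|\le|W_n|.\tag{5}$$

(a) The case $v=0$ is trivial. For $n\ge1$, (5) gives
$$(-\delta_n)_+=\frac{(W_n-b_n)_+}n\le\frac{|W_n|}n\,\mathbb I\{|W_n|>\theta_n/2\}.$$
Consider a block $N\le n<2N$, where $N\le T$ is a power of two. Put $y=Nv$ and $W^*=\max_{n\le2N}|W_n|$. By Doob's $L^2$ and $L^4$ inequalities, the expected maximum over this block is at most
$$\frac1N\min\Big\{\mathbb EW^*,\ \frac{8\,\mathbb E(W^*)^4}{\theta_N^3}\Big\}\lesssim v\min\Big\{y^{-1/2},\ \frac{1+y}{A^{9/4}(A+y)^{3/4}}\Big\}.$$
We sum over three ranges of $y$.

- For $y\ge A^3$, the first bound gives a geometric sum of order $vA^{-3/2}$.
- For $1\le y<A^3$, the second bound is $O(vA^{-9/4}y^{1/4})$. These terms also sum to $O(vA^{-3/2})$.
- For $y<1$, there are $O(\ln T)$ blocks, each contributing $O(vA^{-3})$.

The total is $O(v/M)$.

(b) The term $n=0$ is at most 1. For $n\ge1$, (5) gives $\delta_n\le a_n:=(\theta_n+2|W_n|)/n$. The terms with $nv\le M^2$ contribute at most
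$$\sum_{n\le T,\ nv\le M^2}\frac{A+A^{3/4}(nv)^{1/4}+2\sqrt{nv}}n\le A(1+\ln T)+8M\lesssim M.$$
If $nv>M^2=A^3$, then $\theta_n^4\le2(nv)^2$, so $\mathbb Ea_n^4\lesssim v^2/n^2$. These terms contribute at most
$$\Big(\frac{2M}v\Big)^3\sum_{n>M^2/v}\mathbb Ea_n^4\lesssim\frac{M^3}{v^3}\cdot v^2\cdot\frac v{M^2}=M.\qquad∎$$

### B.2 Combining the Arms

Draw independent i.i.d. sequences for all arms in advance. Whenever an arm is triggered, reveal the next unused entry of its sequence. Since the arms are independent and triggering is sequential, this reproduces the law of the algorithm's observations.

Let $\underline\mu_i$ be the minimum of $\mu_i$ and the indices computed from the first $n$ entries of sequence $i$, over $0\le n\le T$. These variables are independent, and $\bar\mu_t\ge\underline\mu$ in every round.

Put $s=2C_0/M$, which is at most 1 for large enough $C$. Lemma 3(a) and (1) give $\mathbb E\underline\mu\ge\mu^{[-s]}$. Let $Z=r(S^*;\underline\mu)$, so that $Z\le r^*$. Multilinearity and Conditions 1 and 3 give
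$$\mathbb EZ=r(S^*;\mathbb E\underline\mu)\ge r(S^*;\mu^{[-s]})\ge r^*-Js.$$

On $O_t$ we have $\tilde r(S_t;\bar\mu_t)\ge\alpha Z$. Lemma 1 with $h=1/M$ and $\delta_{t,i}=\bar\mu_{t,i}-\mu_i$ therefore gives
$$\alpha r^*-r(S_t;\mu)\le(r^*-Z)+\frac JM+B_1\sum_ip_i^{S_t}\delta_{t,i}\,\mathbb I\Big\{\delta_{t,i}>\frac{v_i}{2M}\Big\}.$$
The right side is nonnegative. By (2), (3) and Lemma 3(b),
$$\mathrm{Reg}(T)\le(2C_0+1)\frac{JT}M+C_0B_1mM.$$
Substituting the chosen $M$ proves the theorem. ∎

## C Lower Bounds (Proofs of Theorems 3 and 4)

### C.1 Slot Instances

Form $K$ slots of $d=\lfloor m/K\rfloor\ge2$ arms each, leaving any other arms unused. Note that $dK\ge m/2$. An action selects one arm per slot. If the selected outcomes are $x\in\{0,1\}^K$, the reward is $f(x)$ for a monotone function $f$. A fixed rule, which may depend on $x$, chooses the triggered slots. Let $Y$ denote the complete feedback, including the reward.

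Fix $0<\epsilon\le1/2$. For $z\in\{0,1\}^K$, let $\mathbb E_z$ refer to independent bits $x_j$ with means $(1+\epsilon z_j)/2$. Define
$$\phi_j(z)=\mathbb E_z\Big[\big(\mathbb E_z[2x_j-1\mid Y]\big)^2\Big].$$
The next lemma adapts the standard argument of [12].

**Lemma 4.** Let $U\subseteq[K]$. Suppose that, for every $j\in U$ and every $z$ with $z_j=0$,
$$\mathbb E_z\partial_jf\ge g_j\ge0,\qquad\epsilon^2\phi_j(z)\le\frac d{8T}.$$
Then every algorithm has regret at least $\frac{\epsilon T}8\sum_{j\in U}g_j$ for some product Bernoulli distribution.

*Proof.* Independently in each slot, choose one special arm uniformly and give it mean $(1+\epsilon)/2$. All other arms have mean $1/2$. Correcting an action one slot at a time shows that its gap is at least $\frac\epsilon2\sum g_j$, summed over the slots $j\in U$ in which it misses the special arm.

Changing $z_j$ from 0 to 1 multiplies the law of $Y$ by $1+\epsilon\xi$, where $\xi=\mathbb E_z[2x_j-1\mid Y]$ has mean zero. Since $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$, the KL divergence from the first law to the second is at most $\epsilon^2\phi_j(z)$.

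Fix $j\in U$ and the special arms of the other slots. Let $n_a$ be the expected number of selections of arm $a$ of slot $j$ when that slot has no special arm. Then $\sum_an_a=T$. By the KL chain rule and Pinsker's inequality, making $a$ special raises this expectation to at most
$$n_a+T\sqrt{n_ad/(16T)}.$$
By concavity, the average over $a$ is at most $T/d+T/4\le3T/4$. The special arm of slot $j$ is thus missed at least $T/4$ times in expectation. Summing over $j\in U$ proves the claim. ∎

### C.2 Proof of Theorem 3

Let $|x|$ be the number of ones in $x$, and set
$$f(x)=G\cdot\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{|x|-K/2}{4\sqrt K}\Big).$$
Trigger each slot independently with probability $p=G/(B_1\sqrt K)\in[1/K,1]$. Since $0\le\partial_jf\le G/(4\sqrt K)\le B_1p$, undirectional TPM holds. Lemma 2(b) gives the stated $J$.

*Cost of a mistake.* Suppose $\epsilon\le1/(2\sqrt K)$. The count $|x_{-j}|$ has mean within $\sqrt K/4$ of $(K-1)/2$ and variance at most $K/4$. By Chebyshev's inequality, it lies within $1.25\sqrt K\le2\sqrt K-1/2$ of $(K-1)/2$ with probability at least $3/4$. There the clipping is inactive for both values of $x_j$. We may therefore take $g_j=3G/(16\sqrt K)$.

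*Information.* Generate each $x_i$ by forcing it to 1 with probability $\epsilon z_i$, and otherwise tossing a fair coin. Reveal the forced set and $|x|$ in addition to $Y$. By Jensen's inequality, this can only increase $\phi_j(z)$.

Let $z_j=0$. If $j$ is triggered, the squared conditional mean of $2x_j-1$ is 1. Otherwise, let $n$ count the other slots that are neither triggered nor forced. The conditional mean is then the average of $n+1$ fair signs, which has second moment $1/(n+1)$. For $p<1$, the variable $n$ stochastically dominates $\mathrm{Bin}(K-1,(1-p)/2)$, so $\mathbb E[1/(n+1)]\le2/(K(1-p))$. Thus
$$\phi_j(z)\le p+2/K\le3p.$$

Apply Lemma 4 with $U=[K]$ and
$$\epsilon=\min\Big\{\frac1{2\sqrt K},\ \sqrt{\frac d{24pT}}\Big\}.$$
The regret is at least $\frac3{128}\epsilon TG\sqrt K$. Since $dK\ge m/2$ and $G^2/p=B_1G\sqrt K$, the theorem follows. ∎

### C.3 Proof of Theorem 4

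We bound information by the entropy of the feedback, as in estimation under communication constraints [13].

**Lemma 5.** Let $f$ be monotone, Boolean and nonconstant. Let $\tau(x)$ be deterministic, with $(\tau(x),x_{\tau(x)})$ determining $f(x)$. For uniform $x$, put $\iota_j=\mathbb E\partial_jf$ and $\Lambda=\sum_j\iota_j$. Suppose that
$$k\ge\max\{1,\mathbb E|\tau(x)|\},\qquad\sum_j\iota_j^2\le\rho\Lambda^2/K.$$
Then, for all sufficiently large $T$, every algorithm has worst-case regret
$$\Omega\left(\Lambda\sqrt{\frac{mT}{\rho k\ln(2eK)}}\right).$$

*Proof.* The feedback is equivalent to a string in $\{0,1,*\}^K$. If slot $j$ is triggered with probability $p_j$, its symbol has entropy at most $p_j\ln(2e/p_j)$. Subadditivity and concavity give $H(Y)\le k\ln(2eK)$.

Write $\mathrm{MI}$ for mutual information. Pinsker's inequality and independence of the $x_j$ give
$$\sum_j\phi_j(0)\le2\sum_j\mathrm{MI}(x_j;Y)\le2\,\mathrm{MI}(x;Y)\le\Phi:=2k\ln(2eK).$$
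Let $U=\{j:\phi_j(0)\le4\rho\Phi/K\}$. At most $K/(4\rho)$ slots lie outside $U$. By Cauchy–Schwarz, their values $\iota_j$ sum to at most $\Lambda/2$.

Take $\epsilon^2=dK/(64\rho\Phi T)$. There are finitely many $z$, and each corresponding law tends to the uniform law as $T\to\infty$. For large $T$, we therefore have $\phi_j(z)\le8\rho\Phi/K$ and $\mathbb E_z\partial_jf\ge\iota_j/2$ for all $j\in U$ and all $z$. Lemma 4 gives regret at least $\epsilon T\Lambda/32$. ∎

In both constructions below, membership of $j$ in $\tau(x)$ does not depend on $x_j$. Triggering therefore preserves each arm's law. To verify TPM with $B_1=1$, it suffices to show
$$|f(x')-f(x)|\le\sum_{j\in\tau(x)}|x_j'-x_j|.\tag{6}$$
Indeed, couple the outcomes under $\mu$ and $\mu'$ using one uniform variable per slot. The $j$th term then has expectation $p_j|\mu_j'-\mu_j|$. Directional TPM only needs (6) for $x'\ge x$.

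**Part 1.** We use a version of Talagrand's random formula [14]. Put
$$q=K^{-1/2},\qquad N=\big\lceil(1-q)^{-(K-1)/2}\big\rceil.$$
Draw $N$ clauses independently, each containing each slot independently with probability $q$. Let $f(x)=1$ if every clause contains a one. Trigger $j$ if some clause containing $j$ has zeros in all its other slots.

Every slot of an all-zero clause is triggered. Hence the feedback determines $f$, and (6) holds for $x'\ge x$.

Fix $x_{-j}$ with $y$ ones, and put $\pi=(1-q)^y$. Over the random clauses,
$$\Pr[j\in\tau]\le N\pi q,\qquad\Pr[\partial_jf=1]\ge N\pi q(1-\pi)^{N-1}.$$
The second bound counts the event that exactly one clause avoids those $y$ ones and that this clause contains $j$.

For uniform $x$,
$$N\,\mathbb E\pi=N(1-q/2)^{K-1}\le2\Big(1+\frac{q^2}{4(1-q)}\Big)^{(K-1)/2}<3.$$
So $\bar k=\mathbb E_x|\tau(x)|$ has mean at most $3\sqrt K$ over the clauses.

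With probability at least $3/4$, we have $|y-(K-1)/2|\le\sqrt K$. For $K\ge18$, this implies $N\pi\in[1/4,8]$ and $\pi\le1/2$, and hence $(1-\pi)^{N-1}\ge e^{-16}$. So $\Lambda$ has mean at least $c\sqrt K$ for a universal $c>0$.

Some formula therefore satisfies
$$\Lambda-\frac c6\,\bar k\ge\frac c2\sqrt K.$$
Since $\iota_j=\mathbb E[(2f-1)(2x_j-1)]$, Bessel's inequality gives $\sum_j\iota_j^2\le1$, and thus $\Lambda\le\sqrt K$. For this formula, $\Lambda=\Theta(\sqrt K)$ and $\bar k=O(\sqrt K)$, and we may take $\rho=O(1)$. Lemma 5 proves part 1.

**Part 2.** Let $K=3^a$, and let $f$ be recursive majority of three with depth $a$. Then $\iota_j=2^{-a}$, so $\Lambda=(3/2)^a$ and $\rho=1$.

Starting at the root, recursively keep the first two children that agree with their parent. This gives a set $C(x)$ of $2^a$ leaves whose values force $f(x)$. Trigger $j$ if $j\in C(x^{j\to0})$ or $j\in C(x^{j\to1})$.

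Since $C(x)\subseteq\tau(x)$, the feedback determines $f$ and (6) holds for all $x'$. Flipping one bit preserves the uniform law, so $\mathbb E|\tau(x)|\le2^{a+1}$. Lemma 5 gives regret
$$\Omega\Big((9/8)^{a/2}\sqrt{mT/\log K}\Big).$$
Finally, $\frac12\log_3(9/8)>0.0536$, which proves part 2. ∎
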